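\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Ass}{Assumption}
\newtheorem{Alg}{Algorithm}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title{S-D-RSM from One Inequality: A Short Proof of\\ Almost Sure Convergence and the Ergodic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic distributed regularized splitting method (S-D-RSM) of Wang, Cai and Chen minimizes a sum of smooth and nonsmooth convex functions while activating only a random subset of users in each round. Its authors proved almost sure convergence and an $\mathcal O(1/K)$ ergodic rate, with constant step sizes and without strong convexity. We give a short, self-contained proof of both results for the whole parameter range. After the problem is centered at a solution, every function is nonnegative and vanishes at the origin. One calculation then bounds both the fixed-point residual and the Lagrangian gap by the decrease of a squared distance. Convergence follows from continuity of the update map, and the two rate estimates follow from one telescoping identity. We also show that the objective estimate needs a condition on the initial point that the original proof uses implicitly, and we give a version valid for every initial point.
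\end{abstract}

\section{Introduction}
Consider the distributed composite problem
\begin{equation}\label{p}
\min_{x\in\R^n}\Big\{\Phi(x):=\sum_{j=1}^m\big(f_j(x)+g_j(x)\big)\Big\},\qquad m\ge2 .
\end{equation}
Each $f_j$ is proper, lower semicontinuous and convex. Each $g_j$ is convex and differentiable with a $1/\beta_j$-Lipschitz gradient, where $\beta_j\in(0,\infty]$. Node $m$ is a server and the other nodes are users.

\citet{WCC} introduced S-D-RSM for \eqref{p}. Their main result has two parts. The iterates converge almost surely to a minimizer (their Theorem~1), and the expected consensus and objective errors of the averaged iterates are $\mathcal O(1/K)$ (their Theorem~2). This paper gives a simpler proof of both parts.

\subsection{Related Works}
\paragraph{The Original Analysis.}
The only earlier proof we know is that of \citet{WCC}. It analyzes one step of the method twice, once for distances and once for function values. Cluster points are identified by passing to the limit in a system of subgradient inclusions. The rate is obtained first for averages of virtual iterates, in two parameter regimes, and then for the actual averages. We keep their virtual iterates, their Lyapunov function and their two reformulations, but we assume none of their lemmas.

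\paragraph{Random Block Fixed-Point Iterations.}
\citet{IBCH} proved almost sure convergence of random block updates of a firmly nonexpansive map. They weight the blocks by inverse probabilities, apply the supermartingale theorem on a countable dense set of fixed points, and conclude by continuity. \citet{CP} developed a general theory of such iterations. Our proof of Theorem~\ref{conv} follows the argument of \citeauthor{IBCH} and is written out in full. To allow zero regularization, we use a map that is Lipschitz with respect to a seminorm, as in \citet{BCLN}.

\paragraph{Gap Estimates for Splitting Methods.}
A convex function with $L$-Lipschitz gradient satisfies two standard three-point inequalities: one for gradients, with constant $L/4$, and one for values, with constant $L/2$ \citep[see][]{CV}. Using only the second halves the admissible step size. A known remedy is to control the excess by residuals whose summability is proved separately. This is done by \citet{MLF} for forward--Douglas--Rachford splitting and by \citet{WCC}, and \citet{DY} formulate it as a principle for primal-dual methods. We make the same compensation before the algorithm enters, by taking a convex combination of the two inequalities. Telescoping the function values of inactive blocks is also a known device \citep[see][]{GXZ}.

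\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}|p{0.39\textwidth}|p{0.32\textwidth}}
\hline
Step & \citet{WCC} & This paper\\
\hline
One-step estimate & Two separate derivations & One derivation\\
Smooth terms & Baillon--Haddad theorem, descent lemma & Descent lemma\\
Cluster points & Closedness theorem for systems of subdifferentials & Continuity of the update map\\
Probability & Robbins--Siegmund theorem, stochastic quasi-Fej\'er theory & Convergence of nonnegative supermartingales\\
Large step sizes & Separate case & No case distinction\\
Averages & Virtual first, then actual & Actual only\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab} compares the two proofs.
\begin{itemize}
\item We derive a single decrease inequality (Lemma~\ref{dec}) that contains both the residual and a positive multiple of the Lagrangian gap, for all admissible parameters. Both theorems are short consequences of it.
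\item The proof covers every sampling rule and parameter choice of the original paper. This includes zero regularization when the server takes no gradient step.
\item We identify the condition on the initial point that the objective estimate needs, and show how to dispense with it by a small change in the averages (Remark~\ref{init}).
\end{itemize}

\section{Notations}
We write $[m]=\{1,\dots,m\}$. The index $i$ always ranges over the users $[m-1]$, also in sums, and $j$ ranges over $[m]$. The symbols $\partial$, $\dom$ and $\ri$ denote the convex subdifferential, the effective domain and the relative interior. The point $\prox_f(x)$ is the minimizer of $f+\frac12\|\cdot-x\|^2$, and $\Phi^\star$ is the optimal value of \eqref{p}. A \emph{state} is a tuple $w=(w_i)_i$ with $w_i=(y_i,z_i)\in\R^n\times\R^n$, and $\by=(y_i)_i$. Norms without a subscript are Euclidean.

\section{Problem Reformulations and the Algorithm}
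Fix a step size $\gamma>0$ and $\sigma\in[0,1]$. The smooth terms handled by the server and by the users are, respectively,
\[
h_i=\sigma g_i+\frac{g_m}{m-1},\qquad \ell_i=(1-\sigma)g_i .
\]
Their gradients have the Lipschitz constants
\[
L_i=\frac{\sigma}{\beta_i}+\frac1{(m-1)\beta_m},\qquad M_i=\frac{1-\sigma}{\beta_i}.
\]
Put $F_i=f_i+\ell_i$ and $F_m=f_m+\sum_ih_i$, so that $\Phi=\sum_jF_j$. The proofs of all lemmas and theorems are in the Appendices.

\subsection{Problem Reformulation I}
\begin{Ass}\label{a1}
The function $\Phi$ has a minimizer, and $\bigcap_j\ri(\dom f_j)\ne\emptyset$.
\end{Ass}
Let $\Sol$ be the set of states $w^\star=(x^\star,z_i^\star)_i$, with the same first component $x^\star$ in every block, such that
\begin{equation}\label{kkt}
u_i:=\frac{x^\star-z_i^\star}{\gamma}\in\partial F_i(x^\star)\quad\text{for all }i,\qquad u_m:=-\sum_iu_i\in\partial F_m(x^\star).
\end{equation}
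These are the optimality conditions of \eqref{p}; see Lemma~\ref{map}.

\subsection{Problem Reformulation II}
Problem \eqref{p} is also equivalent to the consensus problem
\[
\min_{\by,x}\Big\{H(\by,x):=\sum_iF_i(y_i)+F_m(x)\Big\}\quad\text{subject to}\quad y_i=x\ \text{ for all }i .
\]
Given $w^\star\in\Sol$, the functions $D_j(v)=F_j(v)-F_j(x^\star)-\langle u_j,v-x^\star\rangle$ are convex and nonnegative. So is the Lagrangian gap
\begin{equation}\label{gap}
G(\by,x):=\sum_iD_i(y_i)+D_m(x)=H(\by,x)-\Phi^\star+\sum_i\langle u_i,x-y_i\rangle .
\end{equation}

\subsection{The Algorithm}
For each $i$, the regularization parameter $\alpha_i\ge0$ and the relaxation parameter $\lambda_i$ satisfy
\begin{equation}\label{par}
\big(\gamma L_i<2\alpha_i\ \text{ or }\ \alpha_i=L_i=0\big)\qquad\text{and}\qquad 0<\lambda_i<2+\alpha_i-\frac{\gamma M_i}{2}.
\end{equation}
Every choice admitted by \citet{WCC} satisfies \eqref{par}. The alternative $\alpha_i=L_i=0$ accounts for their convention $r/0=\infty$.

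\begin{Alg}[S-D-RSM, without the stopping test]\label{alg}
Start from a deterministic state $w^0$. For $k=0,1,\dots$, define
\begin{align*}
x^{k+1}&=\prox_{\frac{\gamma f_m}{m-1}}\Big(\frac1{m-1}\sum_i\big(z_i^k+\alpha_i(y_i^k-x^{k+1})-\gamma\nabla h_i(y_i^k)\big)\Big),\\
\tilde y_i^{k+1}&=\prox_{\gamma f_i}\big(2x^{k+1}-z_i^k+\alpha_i(x^{k+1}-\tilde y_i^{k+1})-\gamma\nabla\ell_i(x^{k+1})\big),\\
\tilde z_i^{k+1}&=z_i^k+\lambda_i(\tilde y_i^{k+1}-x^{k+1}).
\end{align*}
Draw $S_k\subseteq[m-1]$. Set $w_i^{k+1}=\tilde w_i^{k+1}:=(\tilde y_i^{k+1},\tilde z_i^{k+1})$ if $i\in S_k$, and $w_i^{k+1}=w_i^k$ otherwise. The blocks $\tilde w_i^{k+1}$ with $i\notin S_k$ are virtual and serve only in the analysis.
\end{Alg}

\begin{Ass}\label{a2}
The set $S_k$ is independent of the $\sigma$-algebra $\F_k$ generated by $w^0,\dots,w^k$, and $\mathbb P(i\in S_k)=p_i>0$ for all $i$ and $k$.
\end{Ass}

Drop the iteration counter and put
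\[
r_i=z_i-x+\alpha_i(y_i-x),\qquad s_i=2x-z_i-\tilde y_i+\alpha_i(x-\tilde y_i).
\]
The three equations of Algorithm~\ref{alg} become
\begin{equation}\label{step}
\sum_i\Big(\frac{r_i}{\gamma}-\nabla h_i(y_i)\Big)\in\partial f_m(x),\qquad
\frac{s_i}{\gamma}-\nabla\ell_i(x)\in\partial f_i(\tilde y_i),\qquad
\tilde z_i=z_i+\lambda_i(\tilde y_i-x).
\end{equation}
We measure states in the seminorm $\|\cdot\|_Q$ given by
\[
q_i(w_i)=\alpha_i\|y_i\|^2+\frac{\|z_i\|^2}{\lambda_i},\qquad \|w\|_Q^2=\sum_i\frac{q_i(w_i)}{p_i}.
\]

\begin{Lemma}[The update map]\label{map}
For each state $w$, system \eqref{step} has a unique solution $x=Xw$, $\tilde w=Tw$.
\begin{itemize}
\item[(i)] There is a constant $C$ such that $\|Xw-Xw'\|+\|Tw-Tw'\|\le C\|w-w'\|_Q$ for all $w,w'$.
\item[(ii)] The set $\Sol$ is nonempty and is the set of fixed points of $T$. If $w^\star\in\Sol$, then $Xw^\star=x^\star$, and this point minimizes $\Phi$.
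\end{itemize}
\end{Lemma}
Thus $x^{k+1}=Xw^k$ and $\tilde w^{k+1}=Tw^k$, and both are $\F_k$-measurable.

\section{Main Theory Results}
Assumptions~\ref{a1} and \ref{a2} and condition \eqref{par} are in force throughout. The following inequality is the only one-step estimate we need.

\begin{Lemma}[Decrease]\label{dec}
There is $c>0$ such that, for every $w^\star\in\Sol$ with its gap $G$ and every $k\ge0$,
\[
\E\big(\|w^{k+1}-w^\star\|_Q^2\mid\F_k\big)+c\Big(\|Tw^k-w^k\|_Q^2+G(\tilde{\by}^{k+1},x^{k+1})\Big)\le\|w^k-w^\star\|_Q^2 .
\]
\end{Lemma}

The residual term gives convergence.

\begin{Theorem}[Convergence]\label{conv}
Almost surely, $w^k$ and $\tilde w^k$ converge to a common random point $(\bar x,\bar z_i)_i\in\Sol$, and $x^k\to\bar x$. In particular, almost surely:
\begin{itemize}
\item[(i)] $\|x^{k+1}-y_i^k\|\to0$ and $\|x^k-\tilde y_i^k\|\to0$ for every $i$;
\item[(ii)] $x^k$ converges to a random variable with values in $\arg\min\Phi$.
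\end{itemize}
\end{Theorem}

The gap term gives the objective rate.

\begin{Theorem}[Rate]\label{rate}
Let $x_\av^K=\frac1K\sum_{k=0}^{K-1}x^{k+1}$ and $y_{\av,i}^K=\frac1K\sum_{k=0}^{K-1}y_i^k$.
\begin{itemize}
\item[(i)] For every $i$, $\big\|\E[x_\av^K-y_{\av,i}^K]\big\|=\mathcal O(1/K)$.
\item[(ii)] If $y_i^0\in\dom f_i$ for every $i$, then $\big|\E H(\by_\av^K,x_\av^K)-\Phi^\star\big|=\mathcal O(1/K)$.
\end{itemize}
\end{Theorem}

Hence $\mathcal O(\epsilon^{-1})$ iterations bring both expected errors below $\epsilon$, which is the complexity bound of \citet{WCC}.

\begin{Remark}[The initial point]\label{init}
The condition in (ii) is absent from the original statement, but the original proof treats $f_i(y_i^0)$ as finite when it defines its constant $c_4$. Without the condition the statement is false. Take $n=1$ and $m=2$, let $f_1$ be the indicator function of $\{1\}$, let the other functions vanish, and start at $y_1^0=0$. Then $y_{\av,1}^K<1$, so $H(\by_\av^K,x_\av^K)=+\infty$ for all $K$.

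In fact, whenever $p_i<1$, the condition on $y_i^0$ is necessary in every instance of the problem. The reason is that $y_i^0=\dots=y_i^{K-1}$ with probability at least $(1-p_i)^{K-1}$, and then $y_{\av,i}^K=y_i^0$.

There is also a version for arbitrary initial points. Fix $v_i\in\dom f_i$ and, in the average only, replace each $y_i^k\notin\dom f_i$ by $v_i$. Then both estimates of Theorem~\ref{rate} hold for every $w^0$.
\end{Remark}

\section{Conclusions}
The step-size conditions of S-D-RSM are strict, and this leaves room to keep a fixed fraction of the Lagrangian gap in the distance estimate. With that term retained, one inequality yields both almost sure convergence and the $\mathcal O(1/K)$ rate. The algorithm is unchanged, so we refer to \citet{WCC} for numerical experiments.

\appendix
\section{Appendices}
\subsection{Preliminary Results}
We use four textbook facts.
\begin{itemize}
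\item The subdifferential of a finite sum of proper convex functions on $\R^n$ is the sum of their subdifferentials, provided the relative interiors of their domains have a common point \citep[Theorem~23.8]{R}.
\item If $f$ is proper, lower semicontinuous and convex, then $\prox_f$ is $1$-Lipschitz, and $y=\prox_f(x)$ if and only if $x-y\in\partial f(y)$ \citep{BC}.
\item (Descent lemma.) If $\nabla g$ is $L$-Lipschitz, then $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$ \citep{BC}.
\item A nonnegative supermartingale converges almost surely to a finite limit \citep[Chapter~11]{W}.
\end{itemize}

Each iterate takes only finitely many values, so no question of integrability arises. For any scalar or vector function $\varphi$ that is finite at the points involved, Assumption~\ref{a2} gives
\begin{equation}\label{samp}
\E\big(\varphi(w_i^{k+1})\mid\F_k\big)=(1-p_i)\,\varphi(w_i^k)+p_i\,\varphi(\tilde w_i^{k+1}).
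\end{equation}

\begin{Lemma}\label{three}
Let $g$ be convex with $L$-Lipschitz gradient, and suppose that $g\ge g(0)=0$. For all $x,y\in\R^n$ and $\theta\in[0,1]$,
\[
\langle\nabla g(x),y\rangle\ge\theta g(y)-\frac{(1+\theta)L}{4}\|x-y\|^2 .
\]
\end{Lemma}
\begin{proof}
For $t\in\R^n$, bound $g(y+t)$ from above by the descent lemma at $x$, and $g(t)$ from below by the tangent at $x$. Subtracting gives
\[
\langle\nabla g(x),y\rangle\ge g(y+t)-g(t)-\tfrac L2\|y+t-x\|^2 .
\]
The choice $t=0$ proves the case $\theta=1$. The choice $t=(x-y)/2$ proves the case $\theta=0$, because $g(y+t)\ge0$ and, by the descent lemma at the minimizer $0$, $g(t)\le\frac L2\|t\|^2$. The claimed bound is affine in $\theta$.
\end{proof}

\subsection{Global Convergence Analysis}
\begin{proof}[\bf Proof of Lemma~\ref{map}]
Put $A=\sum_i(1+\alpha_i)$. Collecting the terms in $x$ and in $\tilde y_i$ shows that the two inclusions in \eqref{step} are equivalent to
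\[
x=\prox_{\frac{\gamma f_m}{A}}\Big(\frac1A\sum_i\big(z_i+\alpha_iy_i-\gamma\nabla h_i(y_i)\big)\Big),\qquad
\tilde y_i=\prox_{\frac{\gamma f_i}{1+\alpha_i}}\Big(\frac{(2+\alpha_i)x-z_i-\gamma\nabla\ell_i(x)}{1+\alpha_i}\Big).
\]
So $X$ and $T$ are well defined and Lipschitz. If $\alpha_i=0$, then $L_i=0$, and neither map depends on $y_i$. On the remaining coordinates $\|\cdot\|_Q$ is a norm, which proves (i).

In \eqref{step}, $\tilde w=w$ holds exactly when $\tilde y_i=y_i=x$ for all $i$, and the inclusions then reduce to \eqref{kkt} with $x^\star=x$. Hence $\Sol$ is the set of fixed points of $T$, and $Xw^\star=x^\star$ on $\Sol$. By the sum rule, $x^\star$ minimizes $\Phi$ if and only if there are $u_j\in\partial F_j(x^\star)$ with sum zero. This is \eqref{kkt} with $z_i^\star=x^\star-\gamma u_i$. Since a minimizer exists, (ii) follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{dec}]
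Write $w=w^k$, $x=Xw$ and $\tilde w=Tw$.

\emph{Centering.} At $w^\star$, the left sides of the inclusions in \eqref{step} are subgradients $\xi_j\in\partial f_j(x^\star)$, namely $\xi_i=u_i-\nabla\ell_i(x^\star)$ and $\xi_m=u_m-\sum_i\nabla h_i(x^\star)$. Replace $f_j$ by
\[
v\mapsto f_j(x^\star+v)-f_j(x^\star)-\langle\xi_j,v\rangle,
\]
and treat $h_i$ and $\ell_i$ in the same way, using their gradients at $x^\star$. This preserves $L_i$ and $M_i$, and it turns $F_j$ into $D_j(x^\star+\cdot)$. The expressions $r_i$ and $s_i$ are linear. Subtracting the expressions in \eqref{step} at $w^\star$ from those at $w$ therefore shows that $w-w^\star$, $x-x^\star$ and $\tilde w-w^\star$ satisfy \eqref{step} for the new functions. So we may assume that $w^\star=0$, that $G=H$, and that all $f_j,h_i,\ell_i$ are nonnegative and vanish at $0$.

\emph{The estimate.} By the definitions of $r_i$ and $s_i$,
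\begin{align}
2\langle r_i,x\rangle+2\langle s_i,\tilde y_i\rangle
&=2\langle x-\tilde y_i,z_i\rangle+2\alpha_i\langle y_i-x,x\rangle+2\alpha_i\langle x-\tilde y_i,\tilde y_i\rangle-2\|x-\tilde y_i\|^2\notag\\
&=q_i(w_i)-q_i(\tilde w_i)-\alpha_i\|x-y_i\|^2-(2+\alpha_i-\lambda_i)\|x-\tilde y_i\|^2 .\label{energy}
\end{align}
For the second line, write $x-\tilde y_i=-(\tilde z_i-z_i)/\lambda_i$ in the first inner product, and apply $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$ to all three.

Let $\theta\in(0,1]$. Every $\xi\in\partial f_j(v)$ satisfies $\langle\xi,v\rangle\ge f_j(v)\ge\theta f_j(v)$. Pair the inclusions in \eqref{step} with $x$ and $\tilde y_i$, respectively, and apply Lemma~\ref{three} to $h_i$ and $\ell_i$. Adding the results gives
\[
\frac1\gamma\sum_i\big(\langle r_i,x\rangle+\langle s_i,\tilde y_i\rangle\big)\ge\theta G(\tilde{\by},x)-\frac{1+\theta}4\sum_i\big(L_i\|x-y_i\|^2+M_i\|x-\tilde y_i\|^2\big).
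\]
Together with \eqref{energy}, this yields
\begin{equation}\label{key}
\sum_i\big(q_i(w_i)-q_i(\tilde w_i)\big)\ge2\gamma\theta\,G(\tilde{\by},x)+\sum_i\big(a_i\|x-y_i\|^2+b_i\|x-\tilde y_i\|^2\big),
\end{equation}
where $a_i=\alpha_i-\frac{1+\theta}2\gamma L_i$ and $b_i=2+\alpha_i-\lambda_i-\frac{1+\theta}2\gamma M_i$.

By \eqref{par}, we can fix $\theta>0$ so small that, for every $i$, we have $b_i>0$ and either $a_i>0$ or $a_i=\alpha_i=0$. Since
\[
q_i(\tilde w_i-w_i)\le2\alpha_i\|x-y_i\|^2+(2\alpha_i+\lambda_i)\|x-\tilde y_i\|^2,
\]
the right side of \eqref{key} is at least $c\big(\|\tilde w-w\|_Q^2+G(\tilde{\by},x)\big)$, for some $c>0$ depending only on the parameters. By \eqref{samp} with $\varphi=q_i/p_i$, the left side equals $\|w^k\|_Q^2-\E(\|w^{k+1}\|_Q^2\mid\F_k)$.
\end{proof}

Fix any $w^\star\in\Sol$. Taking expectations in Lemma~\ref{dec} and summing over $k$ gives
\begin{equation}\label{sum}
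\sum_{k=0}^\infty\E\Big[\|Tw^k-w^k\|_Q^2+G(\tilde{\by}^{k+1},x^{k+1})\Big]\le B:=\frac{\|w^0-w^\star\|_Q^2}{c}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{conv}]
Let $\Sol_0$ be a countable dense subset of $\Sol$. With probability one, the following three statements hold.
\begin{itemize}
\item[(a)] $\|Tw^k-w^k\|_Q\to0$. This follows from \eqref{sum}.
\item[(b)] $\|w^k-v\|_Q$ converges for every $v\in\Sol_0$. Indeed, its square is a nonnegative supermartingale by Lemma~\ref{dec}.
\item[(c)] For every $i$, $w_i^{k+1}=\tilde w_i^{k+1}$ infinitely often. Indeed, failure of this equality is an event in $\F_{k+1}$ whose probability given $\F_k$ is at most $1-p_i$. So $N$ consecutive failures from a given time have probability at most $(1-p_i)^N$.
\end{itemize}
Fix such an outcome. By (b) and Lemma~\ref{map}, the sequence $Tw^k$ is bounded, so it tends to some $\bar w$ along a subsequence. Along that subsequence $\|w^k-\bar w\|_Q\to0$ by (a), and hence $Tw^k\to T\bar w$. Thus $T\bar w=\bar w$, that is, $\bar w=(\bar x,\bar z_i)_i\in\Sol$.

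The same subsequence identifies the limit in (b) as $\|\bar w-v\|_Q$. Therefore
\[
\limsup_{k\to\infty}\|w^k-\bar w\|_Q\le2\inf_{v\in\Sol_0}\|\bar w-v\|_Q=0 .
\]
Lemma~\ref{map} now gives $\tilde w^{k+1}=Tw^k\to\bar w$ and $x^{k+1}=Xw^k\to\bar x\in\arg\min\Phi$. Finally, each $w_i^{k+1}$ is either $w_i^k$ or $\tilde w_i^{k+1}$, so (c) implies $w^k\to\bar w$. The limit is measurable, being an almost sure limit of random variables.
\end{proof}

\subsection{Complexity Analysis}
\begin{proof}[\bf Proof of Theorem~\ref{rate}]
Take expectations in \eqref{samp} and sum over $k$:
\begin{equation}\label{tele}
\sum_{k=0}^{K-1}\E\big[\varphi(\tilde w_i^{k+1})-\varphi(w_i^k)\big]=\frac{\E\varphi(w_i^K)-\varphi(w_i^0)}{p_i}.
\end{equation}

(i) Choose $\varphi(w_i)=y_i-z_i/\lambda_i$. Then $\varphi(\tilde w_i^{k+1})-\varphi(w_i^k)=x^{k+1}-y_i^k$, so the left side of \eqref{tele} is $K\,\E[x_\av^K-y_{\av,i}^K]$. It remains to see that $\E w_i^K$ is bounded. Lemmas~\ref{map} and \ref{dec} give $\E\|\tilde w^{k+1}-w^\star\|^2\le C^2\|w^0-w^\star\|_Q^2$, so $\E\tilde w_i^{k+1}$ is bounded. By \eqref{samp}, $\E w_i^{k+1}$ is a convex combination of $\E w_i^k$ and $\E\tilde w_i^{k+1}$, so it is bounded by induction.

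(ii) Choose $\varphi(w_i)=D_i(y_i)\ge0$. All terms of \eqref{tele} are finite, because $y_i^0$ and every $\tilde y_i^{k+1}$ lie in $\dom f_i$. We obtain
\[
\sum_{k=0}^{K-1}\E D_i(y_i^k)\le\sum_{k=0}^{K-1}\E D_i(\tilde y_i^{k+1})+\frac{D_i(y_i^0)}{p_i}.
\]
By convexity of $G$ and \eqref{sum}, it follows that
\[
0\le\E G(\by_\av^K,x_\av^K)\le\frac1K\sum_{k=0}^{K-1}\E G(\by^k,x^{k+1})\le\frac1K\Big(B+\sum_i\frac{D_i(y_i^0)}{p_i}\Big).
\]
By \eqref{gap} and (i),
\[
\E H(\by_\av^K,x_\av^K)-\Phi^\star=\E G(\by_\av^K,x_\av^K)-\sum_i\big\langle u_i,\E[x_\av^K-y_{\av,i}^K]\big\rangle=\mathcal O(1/K).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of the last assertion of Remark~\ref{init}]
Let $\rho_i(y)=y$ on $\dom f_i$ and $\rho_i(y)=v_i$ elsewhere. Then $\rho_i(\tilde y_i^{k+1})=\tilde y_i^{k+1}$, and $\rho_i(y_i^k)-y_i^k\in\{0,\,v_i-y_i^0\}$ is bounded. The preceding proof therefore applies to the averages of $\rho_i(y_i^k)$, with the choices $\varphi(w_i)=\rho_i(y_i)-z_i/\lambda_i$ and $\varphi(w_i)=D_i(\rho_i(y_i))$.
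\end{proof}

\end{document}
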